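# How Deep Must Transformers Be to Learn In-Context with Representations? Ridge Regression Beyond the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformer constructions for in-context regression typically unroll an iterative solver, so their depth grows with the condition number. Guo et al. (2023) showed that a decoder with $L+O(\kappa\log(1/\varepsilon))$ layers performs ridge regression at every token on top of an $L$-layer, $D$-dimensional representation. Second-order constructions have since reduced the cost of regression to $O(\log\kappa+\log\log(1/\varepsilon))$ layers. This paper shows that, in the architecture of Guo et al., the depth can be bounded independently of $\kappa$. For every $M\le D$, we construct a decoder with $M$ heads and $L+O(D/M+\log D+\Gamma)$ layers, where $\Gamma=\min\{\log(1/\varepsilon),\log\log(\kappa/\varepsilon)\}$. Its width is $O(MD+d)$ for inputs of dimension $d$, and the same weights work at every context length. The construction computes the characteristic polynomials of all prefix covariance matrices exactly, and then performs one scalar division. We also prove that, for fixed dimension, width and number of heads, the optimal depth is $\Theta(L+\Gamma)$.

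## 1 Introduction

A trained transformer can infer a function from examples in its prompt and apply it to a new input. Regression on synthetic data has become a standard model for this in-context learning (ICL) ability (Garg et al., 2022; Akyürek et al., 2022). In this model the right predictor is known, so one can ask how large a transformer must be to compute it.

Guo et al. (2023) posed this question for labels that are linear in a fixed $L$-layer representation $\Phi^\star:\mathbb R^d\to\mathbb R^D$. Their main theorem gives a decoder with $L+O(\kappa\log\omega)$ layers that approximates ridge regression on $\Phi^\star$ at every token. Here $\kappa$ bounds the condition number and $1/\omega$ is the relative error. Newton-type constructions need only $O(\log\kappa+\log\log\omega)$ layers for the regression, and $\Omega(\log\kappa)$ layers are necessary in certain attention-only models (Section 2). All these bounds diverge as the regularization tends to zero, which is the regime of low label noise.

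This paper removes that divergence and finds the exact order of the dependence on $\kappa$ and $\omega$. Write

$$
\Gamma:=\min\{\log\omega,\ \log\log(\kappa\omega)\},\qquad r:=\min\{D,\ \lceil\sqrt\kappa\log\omega\rceil\}. \tag{1}
$$

Our results are the following.

- We construct decoders with $M\le r$ heads, width $O(MD+d)$ and $L+O(r/M+\log r+\Gamma)$ layers that implement ridge regression on $\Phi^\star$ at every token (Theorem 1). At accuracy $1/\mathrm{poly}(D)$, depth $L+O(\log D)$ therefore suffices for every condition number.
- We obtain nearly Bayes-optimal predictions from a transformer whose size depends on neither the noise level nor the context length (Corollary 2).
- We prove a matching lower bound $\Omega(L+\Gamma)$ for fixed width and number of heads (Theorem 3). We also show that a size that works for all $\kappa$ must have at least $\log_3D$ layers (Proposition 4).

The table compares the constructions. Its second and third rows concern regression without a representation.

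| Construction | Predicts at | Heads | Width | Order of depth beyond $L$ |
|---|---|---|---|---|
| Guo et al. (2023) | every token | $5$ | $2D+d+10$ | $\kappa\log\omega$ |
| Gatmiry et al. (2024) | last token | $O(1)$ | $O(D)$ | $\sqrt\kappa\log\omega$ |
| Fu et al. (2023); Giannou et al. (2024) | one query | $O(1)$ | $O(D)$ | $\log\kappa+\log\log\omega$ |
| Theorem 1, $M=1$ | every token | $1$ | $O(D+d)$ | $\min\{D+\Gamma,\sqrt\kappa\log\omega\}$ |
| Theorem 1, $M=r$ | every token | $r\le D$ | $O(rD+d)$ | $\log r+\Gamma$ |

## 2 Related work

**In-context iterative solvers.** Constructions based on gradient descent appear in Akyürek et al. (2022), von Oswald et al. (2022) and Bai et al. (2023). The closest work to ours is Guo et al. (2023), whose architecture, input format and target we keep. Fu et al. (2023), Giannou et al. (2024) and Vladymyrov et al. (2024) obtain the second-order rate with attention over the whole context. Fu et al. also note a causal extension for long contexts. Yan et al. (2026) implement preconditioned Richardson iteration for kernel ridge regression with softmax attention.

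**Direct solvers.** Akyürek et al. (2022) implement one Sherman–Morrison update in a constant number of layers, using layer normalization to divide. Stacking these updates takes depth proportional to the number of examples. Hagiwara (2025) assembles Gaussian elimination from ReLU networks and matrix products.

We draw instead on parallel linear algebra. Inversion through the characteristic polynomial in small depth is due to Csanky (1976). Telescoping a determinant into a product of power series follows Chistov (1985), and doubling a Krylov sequence follows Keller-Gehrig (1985). We also use Newton iteration on power series (Brent and Kung, 1978), a continuous form of classical non-restoring division, and the division method of Goldschmidt (1964).

**Depth lower bounds.** Gatmiry et al. (2024) prove an $\Omega(\log\kappa)$ lower bound for linear or ReLU attention without MLP layers or positional encodings. Their argument rescales the prompt and uses homogeneity. It does not apply here, because positional encodings supply constants against which a ReLU can compare. Our lower bounds count polynomial branches as in Goldberg and Jerrum (1995), and the bound in $L$ uses the sawtooth function of Telgarsky (2016).

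## 3 Preliminaries

We write $\log$ for $\log_2$ and $\|\cdot\|$ for the Euclidean norm. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Transformers.** We use the decoder with normalized ReLU attention for which Guo et al. (2023) prove their theorems. Let $\sigma(x)=\max\{x,0\}$. A layer with $M$ heads updates the tokens $\mathbf h_t\in\mathbb R^{D_{\rm hid}}$ first by attention and then by an MLP:

$$
\mathbf h_t\leftarrow \mathbf h_t+\sum_{m=1}^M\frac1t\sum_{s\le t}\sigma(\langle \mathbf Q_m\mathbf h_t,\mathbf K_m\mathbf h_s\rangle)\mathbf V_m\mathbf h_s,
\qquad
\mathbf h_t\leftarrow \mathbf h_t+\mathbf W_2\sigma(\mathbf W_1\mathbf h_t).
$$

All weight matrices are $D_{\rm hid}\times D_{\rm hid}$, and we call $D_{\rm hid}$ the width. Arithmetic is exact.

**In-context learning.** A dataset $\{(\mathbf x_i,y_i)\}_{i\in[N]}\subset\mathbb R^d\times\mathbb R$ is presented as the $2N$ tokens

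$$
\mathbf h_{2i-1}=[\mathbf x_i;0;\mathbf p_{2i-1}],\qquad \mathbf h_{2i}=[\mathbf 0;y_i;\mathbf p_{2i}].
$$

The positional encoding is $\mathbf p_t=[\mathbf 0;1;t;t^2;t^3;i;i^2;\chi_t;i\chi_t]$, where $i=\lceil t/2\rceil$ and $\chi_t=1\{t\text{ odd}\}$. Its zero padding has whatever length fills the token. The prediction $\hat y_i$ is coordinate $D+1$ of the output at position $2i-1$.

## 4 In-context learning with representations

### 4.1 Ridge regression beyond the condition number

Fix $\rho\in(0,1)$ and let $\sigma_\rho(x)=\max\{x,\rho x\}$. The representation is

$$
\Phi^\star(\mathbf x)=\sigma_\rho(\mathbf B_L\cdots\sigma_\rho(\mathbf B_1\mathbf x)\cdots),\qquad \mathbf B_1\in\mathbb R^{D\times d},\quad \mathbf B_2,\dots,\mathbf B_L\in\mathbb R^{D\times D}. \tag{2}
$$

Write $\boldsymbol\phi_i=\Phi^\star(\mathbf x_i)$. The ridge estimators are $\hat{\mathbf w}_1=\mathbf 0$ and, for $i\ge2$,

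$$
\hat{\mathbf w}_i=\arg\min_{\mathbf w\in\mathbb R^D}\ \frac1{2(i-1)}\sum_{j<i}(\langle \mathbf w,\boldsymbol\phi_j\rangle-y_j)^2+\frac\lambda2\|\mathbf w\|^2. \tag{3}
$$

A dataset is *admissible* if $\|\boldsymbol\phi_i\|\le B_\Phi$ and $\|\hat{\mathbf w}_i\|\le B_w/2$ for all $i$. The second condition is implicit in Theorem 1 of Guo et al., and explicit in the ridge regression theorem from which they derive it. We do not need their bound on the labels. For a target error $\varepsilon$, set

$$
\kappa=1+B_\Phi^2/\lambda,\qquad \omega=B_\Phi B_w/\varepsilon,
$$

and define $\Gamma$ and $r$ by (1).

**Theory.** Our main result is proved in Appendix B.

**Theorem 1 (Ridge regression with depth bounded independently of $\kappa$).** *There is an absolute constant $C$ with the following property. Let $\Phi^\star$ have the form (2), let $\lambda,B_\Phi,B_w>0$, and let $0<\varepsilon<B_\Phi B_w/2$. For every $M\in[r]$ and $D_{\rm hid}\ge C(MD+d)$, there is a transformer with $M$ heads, width $D_{\rm hid}$ and*

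$$
L+O\Big(\frac rM+\log r+\Gamma\Big)
$$

*layers that satisfies the following for all $N$.*

*(a) After $L+1$ layers, the tokens at positions $2i-1$ and $2i$ are $[\boldsymbol\phi_i;0;\mathbf p_{2i-1}]$ and $[\boldsymbol\phi_i;y_i;\mathbf p_{2i}]$.*

*(b) On every admissible dataset, $|\hat y_i-\langle\boldsymbol\phi_i,\hat{\mathbf w}_i\rangle|\le\varepsilon$ for all $i\in[N]$.*

Part (a) preserves the division into a representation module and a regression module found by Guo et al. With one head and their order of width, the depth is never of larger order than theirs. It is also at most $L+O(D+\log\omega)$ for every $\lambda>0$.

With $M=r$, the regression module has depth $O(1+\log r+\Gamma)$. This never exceeds the order of the second-order rate, and it is of smaller order when $\log\kappa\gg\log D+\log\log\omega$. The price is a factor $r\le D$ in width and heads.

The construction also covers Bayes prediction. Suppose $y_i=\langle\mathbf w,\boldsymbol\phi_i\rangle+\sigma_0\zeta_i$, where $\mathbf w\sim\mathsf N(\mathbf 0,\tau^2\mathbf I)$, the noises $\zeta_i\sim\mathsf N(0,1)$ and the inputs are all independent. Because (3) averages the loss, the Bayes predictor $y_i^{\rm B}$ corresponds to $\lambda=\sigma_0^2/(\tau^2(i-1))$. Its value of $\kappa$ thus grows along the context.

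**Corollary 2 (Bayes prediction at every noise level and length).** *Suppose $\|\boldsymbol\phi_i\|\le B_\Phi$ almost surely. Let $\sigma_0>0$, $0<\varepsilon\le\tau B_\Phi/2$ and $M\in[D]$. There is a transformer with $M$ heads, width $O(MD+d)$ and $L+O(D/M+\log D+\log(\tau B_\Phi/\varepsilon))$ layers such that*

$$
\mathbb E(\hat y_i-y_i)^2\le\mathbb E(y_i^{\rm B}-y_i)^2+4\varepsilon^2\qquad\text{for all }i\ge1.
$$

**Proof techniques.** By Cramer's rule, the ridge prediction is a ratio $P/\Delta$ of polynomials in the features and labels, with $\Delta\ge1$. We compute both exactly. The difficulty is that each token has its own covariance matrix and cannot use later tokens as workspace.

We write the powers of each prefix covariance as a causal sum over Krylov vectors stored at the tokens of that prefix. This lets $M$ heads apply $M$ successive powers in $O(1)$ layers (Lemma B.2). The resulting moments determine the logarithmic derivative of the characteristic polynomial, and hence the polynomial itself (Proposition B.4). The condition number then enters only through the range of the scalar $\Delta$. Division by comparisons is insensitive to that range, and a faster method needs only $O(\log D+\log\log(2\kappa))$ layers to shrink it (Lemma B.5).

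### 4.2 Lower bounds on depth

We next show that the term $\Gamma$ is the true cost of conditioning and accuracy. In this subsection $B_\Phi=1$ and $B_w=2$, so $\kappa=1+1/\lambda$ and $\omega=2/\varepsilon$. The transformer weights are unrestricted, and all hard instances have $|y_i|\le1$. The proofs are in Appendix C.

**Theorem 3 (Optimality in $L$, $\kappa$ and $\varepsilon$).** *There is an absolute constant $c>0$ such that the following holds. Let $d\ge2$, $D\ge3$, $L\ge1$, $0<\lambda\le1$ and $0<\varepsilon\le1/32$. There is a representation of the form (2) for which every transformer with $T\ge1$ layers that satisfies Theorem 1(b) for $N=2$ has*

$$
T\ge \frac{c\,(L+\Gamma)}{M+D_{\rm hid}}.
$$

Fix $d\ge2$, $D\ge3$, $M\ge1$ and $D_{\rm hid}\ge C(D+d)$. By Theorems 1 and 3, the optimal depth in the worst case over $\Phi^\star$ is

$$
\Theta\big(L+\min\{\log(1/\varepsilon),\ \log\log(\kappa/\varepsilon)\}\big),
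$$

with constants that depend only on the fixed quantities. As $\kappa$ increases, the cost of regression rises from $\log\log(1/\varepsilon)$ and stops growing at $\log(1/\varepsilon)$.

The term $\log D$ cannot be removed from a size bound that is uniform in $\kappa$, however large the width.

**Proposition 4 (Dependence on the dimension).** *Let $d=D\ge2$, let every $\mathbf B_\ell=\mathbf I$, and let $\varepsilon<1/2$. For all $M$, $D_{\rm hid}$ and $T<\log_3D$ there is $\lambda_0>0$ such that, for $\lambda<\lambda_0$, no transformer of this size satisfies Theorem 1(b) for $N=D+1$.*

## 5 Conclusion

Decoder transformers can perform ridge regression on a representation at every token with a size that does not depend on the condition number. In fixed dimension and width, our bounds determine the optimal depth up to constants. It remains open whether the term $D/M$ is necessary, and in particular whether nearly linear width allows depth polylogarithmic in $D$ for all $\kappa$.

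Our results concern expressive power in exact arithmetic. Intermediate values in the construction can be exponentially large in $D$ or worse, and we make no claim about numerical stability or about what training finds.

## Appendix A. Technical tools

We use two consequences of the extremal property of Chebyshev polynomials (Saad, 2003, Section 6.11).

**Proposition A.1 (Chebyshev bounds).** *Let $0<a<b$, $\varrho=b/a$, $\theta=(\sqrt\varrho+1)/(\sqrt\varrho-1)$ and $n\ge1$.*

*(i) Every real polynomial $g$ of degree at most $n$ satisfies $|g(0)|\le\theta^n\max_{[a,b]}|g|$.*

*(ii) Some polynomial $g$ of degree less than $n$ satisfies $|1-xg(x)|\le2\theta^{-n}\le2e^{-2n/\sqrt\varrho}$ on $[a,b]$.*

**Lemma A.2 (Extrapolation).** *Let $g$ have degree at most $n$, where $n\ge1$. If $|g|\le\eta$ on a subinterval of $[0,1]$ of length $h>0$, then $|g(z)|\le\eta(6e/h)^n$ for all complex $z$ with $|z|\le2$.*

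*Proof.* Interpolate at $n+1$ nodes of spacing $h/n$ in the interval. The $j$-th Lagrange basis polynomial has modulus at most $(3n/h)^n/(j!(n-j)!)$ at $z$. These bounds sum to $(6n/h)^n/n!\le(6e/h)^n$. ∎

## Appendix B. Proofs for Section 4.1

A *register* is a fixed block of token coordinates. Its content at position $t$ carries the subscript $t$, and its content at position $0$ is defined to be zero. Unused coordinates hold zero, and the positional entries are never changed. We erase temporary registers after use, so that $O(MD+d)$ coordinates are occupied at any time. Throughout, $M\le D$.

### B.1 Useful transformer constructions

**Lemma B.1 (Exact basic operations).** *With $M$ heads and width $O(MD+d)$, each of the following operations can be performed exactly, at all positions and on all inputs, in $O(1)$ layers.*

*(i) Overwrite registers by $\mathbf W'\sigma(\mathbf W\mathbf h_t)$, where $\mathbf W$ has $O(MD+d)$ rows. This takes one layer and includes all affine maps of the occupied coordinates.*

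*(ii) Given a register $\mathbf c$, compute $\mathbf c_{t-1}$, $t\,\mathbf c_t$ or $\mathbf c_t/t$.*

*(iii) Given up to $M$ triples $(\mathbf q,\mathbf k,\mathbf c)$ of registers of dimension $O(D)$, compute for each triple*

$$
\sum_{s\le t}\langle\mathbf q_t,\mathbf k_s\rangle\mathbf c_s,\qquad \sum_{s<t}\langle\mathbf q_t,\mathbf k_s\rangle\mathbf c_s,\qquad\langle\mathbf q_t,\mathbf k_t\rangle\mathbf c_t.
$$

*Proof.* Sublayers and heads that are not mentioned have zero weights.

(i) Use one MLP sublayer. Two extra hidden units for each overwritten coordinate cancel its old value, since $x=\sigma(x)-\sigma(-x)$. The same identity and the constant entry of $\mathbf p_t$ give affine maps.

(ii) The scores

$$
t\big(1-(t-s-1)^2\big),\qquad t^2(1-t+s),\qquad 1-t+s
$$

are bilinear in $(1,t,t^2,t^3)$ and $(1,s,s^2)$. For integers $s\le t$, their positive parts are $t\,1\{s=t-1\}$, $t^2\,1\{s=t\}$ and $1\{s=t\}$. A head with value $\mathbf c_s$ and one of these scores gives the corresponding output. The first score is the copying head of Guo et al. (2023).

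(iii) Use one head per triple in each of two layers, writing to a fresh register. The first head has score $\langle\mathbf q_t,\mathbf k_s\rangle$ and value $\mathbf c_s$. The second has the opposite score and the opposite value. Together they write $t^{-1}\sum_{s\le t}\langle\mathbf q_t,\mathbf k_s\rangle\mathbf c_s$. One application of (ii) multiplies all these registers by $t$, which gives the first expression.

Applying this to the shifted registers $\mathbf k_{t-1}$ and $\mathbf c_{t-1}$ gives the second expression. The third is the difference of the first two. ∎

Taking some registers in (iii) to be the constant $1$ gives prefix sums, inner products and products of a scalar with a vector. We record two further consequences, for polynomials stored as vectors of $n\le2D$ coefficients.

**Polynomial arithmetic.** Addition, truncation, differentiation, multiplication by $z^a$ and integration with zero constant term are linear maps. A product modulo $z^n$ is $\sum_{a<n}f_a\cdot(z^ag\bmod z^n)$. Accumulating $M$ terms at a time computes it in $O(1+n/M)$ layers with $O(MD)$ coordinates.

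**Evaluation.** A stored polynomial can be evaluated at a scalar register $z_t$ in $O(1+\log n)$ layers. From $(1,z_t,\dots,z_t^{k-1})$ and $z_t^k$, two products give the same data for $2k$. An inner product with the coefficient vector then gives the value.

### B.2 Characteristic polynomials of all prefixes

Let $\boldsymbol\psi$ be a register of dimension $D$. Put $\mathbf S_t=\sum_{s\le t}\boldsymbol\psi_s\boldsymbol\psi_s^\top$ and $\mathbf S_0=\mathbf 0$. These matrices are never stored. The *tables of length $n$* are the registers

$$
\mathbf u_{t,a}=\mathbf S_t^a\boldsymbol\psi_t,\qquad \mathbf v_{t,a}=\mathbf S_{t-1}^a\boldsymbol\psi_t,\qquad 0\le a<n,
$$

where the zeroth power of any matrix is $\mathbf I$.

**Lemma B.2 (Many matrix powers in constant depth).** *Let $n\le M$. Given the tables of length $n$ and a register $\boldsymbol\xi$ of dimension $D$, $O(1)$ layers compute $\mathbf S_t^a\boldsymbol\xi_t$ and $\mathbf S_{t-1}^a\boldsymbol\xi_t$ for all $1\le a\le n$.*

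*Proof.* Any square matrices satisfy $\mathbf A^a-\mathbf B^a=\sum_{j+k=a-1}\mathbf A^j(\mathbf A-\mathbf B)\mathbf B^k$. Take the symmetric matrices $\mathbf A=\mathbf S_s$ and $\mathbf B=\mathbf S_{s-1}$, and sum over $s\le t$. This gives

$$
\mathbf S_t^a=\sum_{s\le t}\ \sum_{j+k=a-1}\mathbf u_{s,j}\mathbf v_{s,k}^\top,\qquad 1\le a\le n. \tag{4}
$$

Define the vector-valued polynomials

$$
\mathbf u_s(z)=\sum_{j<n}z^j\mathbf u_{s,j},\qquad \mathbf v_s(z)=\sum_{k<n}z^k\mathbf v_{s,k},\qquad \mathbf f_t(z)=\sum_{s\le t}\langle\boldsymbol\xi_t,\mathbf v_s(z)\rangle\mathbf u_s(z).
$$

The degree of $\mathbf f_t$ is at most $2n-2$. By (4), its coefficient of $z^{a-1}$ is $\mathbf S_t^a\boldsymbol\xi_t$ for $1\le a\le n$.

The values of $\mathbf u_s$ and $\mathbf v_s$ at $z=1,\dots,2n-1$ are fixed linear functions of the tables. Two applications of Lemma B.1(iii) give $\mathbf f_t$ at these points, and interpolation is another fixed linear map. This uses $O(nD)$ coordinates. Summing over $s<t$ instead gives the powers of $\mathbf S_{t-1}$. ∎

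**Proposition B.3 (Moments).** *Let $n\le2D$, and let $\boldsymbol\xi,\boldsymbol\xi'$ be registers of dimension $D$. Then $O(1+n/M+\log M)$ layers compute $\langle\boldsymbol\xi'_t,\mathbf S_t^a\boldsymbol\xi_t\rangle$ for all $0\le a<n$. The same holds with $\mathbf S_{t-1}$ in place of $\mathbf S_t$.*

*Proof.* Let $m$ be the largest power of two not exceeding $M$. The tables of length $1$ are copies of $\boldsymbol\psi$. Given the tables of length $k$, apply Lemma B.2 to $\mathbf u_{t,k-1}$ and to $\mathbf v_{t,k-1}$. This produces the entries with indices $k,\dots,2k-1$. After $\log m$ rounds we have the tables of length $m$.

Now run rounds $j=0,\dots,\lceil n/m\rceil-1$. Round $j$ starts from $\mathbf S_t^{jm}\boldsymbol\xi_t$ and obtains the next $m$ powers by Lemma B.2. It stores the inner products with $\boldsymbol\xi'_t$ for the exponents $jm,\dots,jm+m-1$. It then erases the vectors of this round except $\mathbf S_t^{(j+1)m}\boldsymbol\xi_t$. Each round takes $O(1)$ layers, and the total storage is $O(mD+n)$. The argument for $\mathbf S_{t-1}$ is identical. ∎

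**Proposition B.4 (Characteristic polynomials).** *The coefficients of $\delta_t(z)=\det(\mathbf I-z\mathbf S_t)$ can be computed exactly, at all positions, in $O(D/M+\log D)$ layers.*

*Proof.* Let $n$ be the power of two with $D<n\le2D$. It suffices to find $\delta_t$ modulo $z^n$. We work with formal power series and write $\mathbf R_t=(\mathbf I-z\mathbf S_t)^{-1}=\sum_{a\ge0}z^a\mathbf S_t^a$.

**Step 1: the logarithmic derivative.** Put

$$
\alpha_t=1+z\boldsymbol\psi_t^\top\mathbf R_t\boldsymbol\psi_t,\qquad \beta_t=1-z\boldsymbol\psi_t^\top\mathbf R_{t-1}\boldsymbol\psi_t.
$$

The matrices $\mathbf I-z\mathbf S_{t-1}$ and $\mathbf I-z\mathbf S_t$ differ by $z\boldsymbol\psi_t\boldsymbol\psi_t^\top$. The matrix determinant lemma, applied in both directions, gives $\delta_t=\delta_{t-1}\beta_t$ and $\delta_{t-1}=\delta_t\alpha_t$. Hence $\alpha_t=1/\beta_t$. Since $\delta_0=1$,

$$
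\ell_t:=\frac{\delta_t'}{\delta_t}=\sum_{s\le t}\alpha_s\beta_s'.
$$

Modulo $z^n$, both $\alpha_t$ and $\beta_t'$ are affine in the moments given by Proposition B.3 with $\boldsymbol\xi=\boldsymbol\xi'=\boldsymbol\psi$. One polynomial product and one prefix sum then give $\ell_t$ modulo $z^n$. The cost so far is $O(D/M+\log M)$ layers.

**Step 2: recovering $\delta_t$.** We drop the subscript $t$. Suppose we have polynomials $f\equiv\delta$ and $g\equiv1/\delta$ modulo $z^k$. For $k=1$ we can take $f=g=1$. Compute, modulo $z^{2k}$,

$$
f^+=f-f\int g\,(f'-\ell f),\qquad g^+=g-g\int f\,(g'+\ell g),
$$

where the integrals have zero constant term.

Write $f=\delta(1+e_1)$ and $g=(1+e_2)/\delta$, with $e_1$ and $e_2$ divisible by $z^k$. Then $g(f'-\ell f)=(1+e_2)e_1'$. Since $z^{2k-1}$ divides $e_2e_1'$, the integral of this series is $e_1$ modulo $z^{2k}$. Therefore

$$
f^+\equiv\delta(1+e_1)(1-e_1)\equiv\delta\pmod{z^{2k}}.
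$$

Replacing $(\delta,\ell,f,g)$ by $(1/\delta,-\ell,g,f)$ shows that $g^+\equiv1/\delta$ modulo $z^{2k}$.

A round uses six products of length $2k$, so it takes $O(1+k/M)$ layers. Summing over $k=1,2,4,\dots,n/2$ gives $O(D/M+\log D)$. ∎

### B.3 Division

Write $\operatorname{clip}_R(x)=\sigma(x+R)-\sigma(x-R)-R$ for the projection of $x$ onto $[-R,R]$.

**Lemma B.5 (Two ways to divide).** *Let $R>\varepsilon>0$, and let $P,\Delta$ be scalar registers.*

*(a) There is a module with $O(\log(2R/\varepsilon))$ layers whose output is within $\varepsilon$ of $\operatorname{clip}_R(P/\Delta)$ wherever $\Delta\ge1$.*

*(b) For $\Lambda\ge2$, there is a module with $O(1+\log\log\Lambda+\log\log(2R/\varepsilon))$ layers whose output is within $\varepsilon$ of $P/\Delta$ wherever $1\le\Delta\le\Lambda$ and $|P/\Delta|\le R$.*

*Proof.* Every round below takes $O(1)$ layers by Lemma B.1.

(a) Let $J=\lceil\log(R/\varepsilon)\rceil$, $h_j=2^{-j}R$ and $Y_0=0$. For $j=1,\dots,J$, compute

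$$
s_j=\operatorname{clip}_1\Big(\frac{P-Y_{j-1}\Delta}{h_j}\Big),\qquad Y_j=Y_{j-1}+h_js_j.
$$

The output is $Y_J$. For the analysis, put $\xi_j=(P/\Delta-Y_{j-1})/h_j$. Then $s_j=\operatorname{clip}_1(\Delta\xi_j)$ and $\xi_{j+1}=2(\xi_j-s_j)$.

Suppose $|P/\Delta|\le R$, so that $|\xi_1|\le2$. If $1\le|\xi_j|\le2$, then $s_j=\operatorname{sign}\xi_j$ because $\Delta\ge1$. If $|\xi_j|<1$, then $s_j$ and $\xi_j$ lie in $[-1,1]$ and have the same sign. In both cases $|\xi_j-s_j|\le1$, so $|\xi_{j+1}|\le2$. By induction, $|P/\Delta-Y_J|=h_J|\xi_J-s_J|\le\varepsilon$.

If $P/\Delta>R$, induction gives $\xi_j>2$ and $s_j=1$ for all $j$. Hence $Y_J=R-h_J$, which is within $\varepsilon$ of $R$. The case $P/\Delta<-R$ is symmetric.

(b) Each round multiplies $P$ and $\Delta$ by a common positive factor, so their ratio is preserved.

Let $g$ be the piecewise linear interpolant of $1/x$ at the points $1,\sqrt\Lambda,\Lambda$. It is computed by $O(1)$ ReLU units. On either piece $[a,a\sqrt\Lambda]$, convexity and monotonicity give $1/x\le g(x)\le1/a$. Hence $1\le xg(x)\le\sqrt\Lambda$ on $[1,\Lambda]$. Multiplying by $g(\Delta)$ thus replaces $\Lambda$ by $\sqrt\Lambda$. After $\lceil\log\log\Lambda\rceil$ such rounds, $\Delta\in[1,2]$.

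Halve both registers, so that $1-\Delta\in[0,1/2]$. Multiplying both by $2-\Delta$ squares $1-\Delta$. After $J=\lceil\log\log(2R/\varepsilon)\rceil$ such rounds,

$$
|P-P/\Delta|=|P/\Delta|(1-\Delta)\le R\,2^{-2^J}\le\varepsilon.
$$

The output is the final value of $P$. ∎

### B.4 Proof of Theorem 1

**Representation module.** Since $\sigma_\rho(x)=\sigma(x)-\rho\sigma(-x)$, each layer of (2) is one application of Lemma B.1(i). The first of these also moves the label to coordinate $D+1$. After $L$ layers, the first $D$ coordinates hold $\boldsymbol\phi_i$ at position $2i-1$ and $\Phi^\star(\mathbf 0)=\mathbf 0$ at position $2i$. One copying head adds to these coordinates their content at the preceding position. This proves (a).

**Regression data.** Call the resulting feature and label registers $\bar{\boldsymbol\phi}_t$ and $\bar y_t$. By Lemma B.1, $O(1)$ layers compute

$$
\boldsymbol\psi_t=(1-\chi_t)\bar{\boldsymbol\phi}_t,\qquad \mathbf b_t=\sum_{s\le t}\bar y_s\bar{\boldsymbol\phi}_s,\qquad \nu_t=\frac2{t-1}\quad(\nu_1=0),
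$$

where $\nu$ is obtained by shifting $2/t$. Fix $t=2i-1$. Then $\mathbf S_t=\sum_{j<i}\boldsymbol\phi_j\boldsymbol\phi_j^\top$ and $\mathbf b_t=\sum_{j<i}y_j\boldsymbol\phi_j$. Consequently

$$
\hat{\mathbf w}_i=\mathbf A^{-1}\nu_t\mathbf b_t,\qquad \mathbf A:=\lambda\mathbf I+\nu_t\mathbf S_t,
$$

including when $i=1$. On admissible data, the spectrum of $\mathbf A$ lies in $[\lambda,\kappa\lambda]$. By Proposition B.3, $O(r/M+\log r)$ layers compute

$$
\mu_{t,a}=\langle\bar{\boldsymbol\phi}_t,\mathbf S_t^a\mathbf b_t\rangle,\qquad 0\le a<r.
$$

**Case 1: $r=D$.** Compute $\delta_t$ by Proposition B.4. The entries of $\delta_t\mathbf R_t=\operatorname{adj}(\mathbf I-z\mathbf S_t)$ have degree at most $D-1$. One polynomial product therefore gives

$$
\gamma_t(z):=\bar{\boldsymbol\phi}_t^\top\operatorname{adj}(\mathbf I-z\mathbf S_t)\mathbf b_t=\Big(\delta_t(z)\sum_{a<D}\mu_{t,a}z^a\Big)\bmod z^D.
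$$

Evaluate at $z_t=-\nu_t/\lambda$ to obtain $P=-z_t\gamma_t(z_t)$ and $\Delta=\delta_t(z_t)$. Then

$$
\Delta=\det(\mathbf A/\lambda)\in[1,\kappa^D],\qquad \frac P\Delta=\boldsymbol\phi_i^\top\mathbf A^{-1}\nu_t\mathbf b_t=\langle\boldsymbol\phi_i,\hat{\mathbf w}_i\rangle.
$$

The regression module has so far used $O(D/M+\log D)$ layers and made no error.

Take $R=B_\Phi B_w/2$, so that $|P/\Delta|\le R$ and $2R/\varepsilon=\omega$. Lemma B.5(a) finishes in $O(\log\omega)$ layers. Lemma B.5(b), with $\Lambda=(2\kappa)^D$, finishes in $O(1+\log D+\log\log(\kappa\omega))$ layers. Choosing the shorter module gives the stated depth.

**Case 2: $r<D$.** Here $r\ge\sqrt\kappa\log\omega$. Let $g$ be the polynomial of Proposition A.1(ii) for the interval $[\lambda,\kappa\lambda]$ and $n=r$. Write $g(\lambda+x)=\sum_{a<r}c_ax^a$. One evaluation, in $O(1+\log r)$ layers, gives

$$
\sum_{a<r}c_a\mu_{t,a}\nu_t^{a+1}=\langle\boldsymbol\phi_i,g(\mathbf A)\mathbf A\hat{\mathbf w}_i\rangle.
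$$

Its distance from $\langle\boldsymbol\phi_i,\hat{\mathbf w}_i\rangle$ is at most $B_\Phi B_we^{-2r/\sqrt\kappa}\le B_\Phi B_w/\omega=\varepsilon$.

In both cases, a last layer writes the result to coordinate $D+1$. No weight depends on $N$. This proves (b). ∎

### B.5 Proof of Corollary 2

Run Case 1 above, with $D$ moments and the constant $z_t=-\tau^2/\sigma_0^2$. Then $\Delta\ge1$ and

$$
P/\Delta=\boldsymbol\phi_i^\top(\mathbf S_t+\sigma_0^2\tau^{-2}\mathbf I)^{-1}\mathbf b_t=y_i^{\rm B}.
$$

This is the conditional mean of $G=\langle\mathbf w,\boldsymbol\phi_i\rangle$ given the earlier examples and $\mathbf x_i$. Divide using Lemma B.5(a), with $v=\tau B_\Phi$ and $R=2v\sqrt{\ln(v/\varepsilon)}$. This takes $O(\log(v/\varepsilon))$ layers.

The standard normal density satisfies $\varphi(x+a)\le e^{-a^2/2}\varphi(x)$ for $x,a\ge0$. So a standard normal $Z$ has $\mathbb E(|Z|-a)_+^2\le e^{-a^2/2}$. Given $\mathbf x_i$, the variable $G$ is a centered Gaussian with variance at most $v^2$. By Jensen's inequality,

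$$
\mathbb E\big(y_i^{\rm B}-\operatorname{clip}_R(y_i^{\rm B})\big)^2=\mathbb E(|y_i^{\rm B}|-R)_+^2\le\mathbb E(|G|-R)_+^2\le v^2e^{-R^2/(2v^2)}=\varepsilon^2.
$$

The triangle inequality gives $\mathbb E(\hat y_i-y_i^{\rm B})^2\le4\varepsilon^2$. The left side equals the excess risk, because $\hat y_i$ depends only on the earlier examples and $\mathbf x_i$. ∎

## Appendix C. Proofs for Section 4.2

### C.1 Polynomial branches of a transformer

**Lemma C.1 (Polynomial branches).** *Fix a $T$-layer transformer and a position. Suppose the input tokens up to that position are affine in a parameter $\xi\in\mathbb R^k$. Let $F(\xi)$ be the prediction there, and let $U$ be the number of scalar ReLU evaluations performed on these tokens. There are polynomials $G_\pi$ and $g_{\pi,j}$ of degree at most $n=3^T$, indexed by $\pi\in\{0,1\}^U$ and $j\in[U]$, with the following properties.*

*(i) On any set where every $g_{\pi,j}$ has constant sign in $\{-,0,+\}$, the function $F$ equals a single $G_\pi$.*

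*(ii) Every line segment is a union of at most $p=nU2^U+1$ closed subsegments, on each of which $F$ equals a single $G_\pi$.*

*Proof.* List the ReLUs in order of evaluation, and replace the $j$-th by multiplication by $\pi_j$. In the modified network, let $g_{\pi,j}$ be the input to that gate and $G_\pi$ the prediction. Attention at most triples the degree and an MLP does not increase it. This gives the degree bound.

For (i), let $\pi$ record which ReLU inputs are positive at one point of the set. By induction on $j$, the true input to gate $j$ equals $g_{\pi,j}$ throughout the set, and the gate multiplies it by $\pi_j$. Hence $F=G_\pi$ there.

For (ii), cut the segment at the zeros of those $g_{\pi,j}$ that do not vanish identically on it. There are at most $nU2^U$ such zeros. Apply (i) to each open piece, and extend to the endpoints by continuity. ∎

### C.2 Proof of Theorem 3

The prediction $\hat y_2$ depends on three tokens, so $U=T(3D_{\rm hid}+6M)$. The numbers $n$ and $p$ of Lemma C.1 are both $2^{O(U)}$. The target is

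$$
\langle\boldsymbol\phi_2,\hat{\mathbf w}_2\rangle=\frac{y_1\langle\boldsymbol\phi_1,\boldsymbol\phi_2\rangle}{\|\boldsymbol\phi_1\|^2+\lambda}.
$$

Step 1 gives a representation that forces $L=O(U)$. Steps 2 and 3 give one that forces $\Gamma=O(U)$. The theorem follows by using the first when $L\ge\Gamma$ and the second otherwise.

**Step 1: the depth of the representation.** For $|s|\le1/2$, put

$$
E(s)=(\sigma_\rho(s),\sigma_\rho(-s),\tfrac12,0,\dots,0),\qquad Z(s)=2|s|-\tfrac12.
$$

Then $\|E(s)\|^2\le3/4$, and $Z$ maps $[-1/2,1/2]$ onto itself. Since $\sigma_\rho(s)+\sigma_\rho(-s)=(1-\rho)|s|$, the number $Z(s)$ is linear in $E(s)$. So one layer of (2) can map $E(s)$ to $E(Z(s))$, and we can arrange that

$$
\Phi^\star(s,\tfrac12,0,\dots,0)=E(Z^{\circ(L-1)}(s)).
$$

The iterate $Z^{\circ(L-1)}$ alternates between $\pm1/2$ on $2^{L-1}+1$ equally spaced points of $[-1/2,1/2]$.

Take $\mathbf x_1=(\frac12,\frac12,0,\dots,0)$, $y_1=\frac12$ and $\mathbf x_2=(s,\frac12,0,\dots,0)$. Then $\boldsymbol\phi_1=E(1/2)$ has squared norm in $[1/2,3/4]$. Hence $\|\hat{\mathbf w}_2\|\le y_1/\|\boldsymbol\phi_1\|<1$, and the data are admissible. At the alternation points, the target takes two values that differ by

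$$
\frac{(1+\rho)^2/8}{\|\boldsymbol\phi_1\|^2+\lambda}\ge\frac1{14}>2\varepsilon.
$$

Thus $F$ minus the midpoint of these values strictly alternates in sign at these points. A polynomial of degree at most $n$ can do so on at most $n+1$ points. Lemma C.1(ii) gives $2^{L-1}+1\le p(n+1)$, so $L=O(U)$.

**Step 2: the accuracy.** From now on, let every $\mathbf B_\ell$ map $\mathbf e_1$ to $\mathbf e_1$. Take $\mathbf x_1=u\mathbf e_1$, $y_1=v$ and $\mathbf x_2=\mathbf e_1$, with $0\le v\le u\le1$. These data are admissible, so

$$
\Big|F(u,v)-\frac{uv}{u^2+\lambda}\Big|\le\varepsilon. \tag{5}
$$

We apply Lemma C.1 with $\xi=(u,v)$.

On the segment $v=1/2$, $u\in[1/2,1]$, there is a piece of length at least $1/(2p)$ on which $F$ is a polynomial $g(u)$ of degree at most $n$. By (5), the polynomial

$$
H(u)=u/2-(u^2+\lambda)g(u)
$$

is bounded by $2\varepsilon$ on this piece.

On the other hand, $H(\pm\mathrm i\sqrt\lambda)=\pm\mathrm i\sqrt\lambda/2$. So $|H'|\ge1/2$ somewhere on the segment joining these two points, which lies in the closed unit disc. Cauchy's estimate gives $\max_{|z|\le2}|H(z)|\ge1/2$. By Lemma A.2,

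$$
\tfrac12\le2\varepsilon(12ep)^{n+2}.
$$

Hence $\log\log\omega=O(U)$.

**Step 3: the condition number.** We show that $\min\{\log\omega,\log\log\kappa\}=O(U)$. We may assume that $\ln(1/\lambda)\ge8p\ln(2n+1)$, since otherwise $\log\log\kappa=O(U)$.

Fix a slope $a\in[0,1]$, and consider the segment $v=au$ with $u\in[\lambda^{1/4},1]$. On it, (5) gives

$$
|F(u,au)-a|\le\varepsilon+\frac{\lambda}{u^2+\lambda}\le\varepsilon+\sqrt\lambda.
$$

One of its at most $p$ pieces has the form $u\in[u_0,\varrho u_0]$ with $\varrho\ge\lambda^{-1/(4p)}\ge(2n+1)^2$. On that piece $F=G_\pi$ for some $\pi$. Apply Proposition A.1(i) to $u\mapsto G_\pi(u,au)-a$. Here $\theta\le1+1/n$, so

$$
|G_\pi(0,0)-a|\le e(\varepsilon+\sqrt\lambda).
$$

The list of $2^U$ numbers $G_\pi(0,0)$ does not depend on $a$, and every $a\in[0,1]$ lies within this distance of one of them. Therefore $2^U\cdot2e(\varepsilon+\sqrt\lambda)\ge1$. It follows that $\log\omega=O(U)$ or $\log\kappa=O(U)$, which proves the claim.

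Finally, $\log\log(\kappa\omega)\le1+\log\log\kappa+\log\log\omega$. Steps 2 and 3 now give

$$
\Gamma\le1+\log\log\omega+\min\{\log\omega,\log\log\kappa\}=O(U).\qquad∎
$$

### C.3 Proof of Proposition 4

Suppose that transformers of the given size succeed along a sequence $\lambda_k\to0$. Let $\mathbf X\in\mathbb R^{D\times D}$ have rows $\mathbf x_1^\top,\dots,\mathbf x_D^\top$, let $\mathbf y=(y_1,\dots,y_D)$, and fix $\mathbf x_{D+1}=\mathbf e_1$. Write $F_k(\mathbf X,\mathbf y)$ for the $k$-th transformer's prediction $\hat y_{D+1}$. Note that $\Phi^\star$ is the identity on nonnegative vectors.

The polynomials $g_{\pi,j}$ of Lemma C.1 have degree less than $D$, and their index set does not depend on $k$. Pass to a subsequence along which the same ones vanish identically. Scale the others to have coefficient vectors of norm one. Along a further subsequence, they converge to finitely many nonzero *limit polynomials* of degree less than $D$.

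**Step 1: a singular instance away from all branch boundaries.** No limit polynomial vanishes on all matrices $[\mathbf X\,|\,\mathbf y]$ of rank less than $D$. To see this, choose one of its monomials and set all entries not occurring in that monomial to zero. The restricted polynomial is nonzero, and the matrices that remain have fewer than $D$ nonzero entries.

Every matrix of rank less than $D$ can be written as

$$
[\mathbf X_0\,|\,\mathbf y_0]=\mathbf A[\,\mathbf g\,|\,\mathbf C\,|\,\mathbf c\,],\qquad \mathbf A\in\mathbb R^{D\times(D-1)},\quad\mathbf C\in\mathbb R^{(D-1)\times(D-1)},\quad\mathbf g,\mathbf c\in\mathbb R^{D-1}.
$$

Each limit polynomial is thus a nonzero polynomial in these parameters, and all of them are simultaneously nonzero on a dense set. Choose a point of this dense set that satisfies the following conditions:

- $\mathbf A$, $\mathbf C$ and $\mathbf g$ have positive entries;
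- $\mathbf C$ is invertible, with $\|\mathbf C^{-1}\mathbf g\|<1/10$ and $\|\mathbf C^{-1}\mathbf c\|<1/10$;
- the rows of $\mathbf X_0$ have norm less than $1$.

This is possible because the conditions define a nonempty open set. The vectors $\mathbf w_\pm=(\pm\frac12,\ \mathbf C^{-1}(\mathbf c\mp\mathbf g/2))$ have norm less than $1$ and satisfy $\mathbf X_0\mathbf w_\pm=\mathbf y_0$.

**Step 2: passing to the limit.** Take a closed ball around $(\mathbf X_0,\mathbf y_0)$ on which no limit polynomial vanishes, and on which $\mathbf X$ has positive entries and rows of norm less than $1$. For large $k$, uniform convergence and Lemma C.1(i) show that $F_k$ agrees on this ball with one polynomial of degree less than $D$.

Let $\mathcal O$ be the set of interior points of the ball at which $\mathbf X$ is invertible and $\|\mathbf X^{-1}\mathbf y\|<1$. It is open, and it contains $(\mathbf X,\mathbf X\mathbf w_\pm)$ for all invertible $\mathbf X$ near $\mathbf X_0$. Its points are admissible, because ridge regression on labels generated exactly by $\mathbf w$ returns a vector of norm at most $\|\mathbf w\|$.

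Hence $|F_k|\le1+\varepsilon$ on $\mathcal O$. The corresponding polynomials have bounded coefficients, so a subsequence converges to a polynomial $G$. On $\mathcal O$, the ridge prediction tends to $\mathbf e_1^\top\mathbf X^{-1}\mathbf y$ as $\lambda_k\to0$. Therefore

$$
\big|G(\mathbf X,\mathbf X\mathbf w_\pm)\mp\tfrac12\big|\le\varepsilon
$$

for all invertible $\mathbf X$ near $\mathbf X_0$. Letting $\mathbf X\to\mathbf X_0$ puts $G(\mathbf X_0,\mathbf y_0)$ within $\varepsilon$ of both $1/2$ and $-1/2$. This contradicts $\varepsilon<1/2$. ∎
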